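\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lot}{\mathrm{lot}}
\newcommand{\bun}{\mathrm{bun}}

\begin{document}
\title{Pricing Mobile Data Offloading Under Private Information: A Posted-Price Market With Constant Price of Anarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether an offloading market without a broker can guarantee a constant fraction of the optimal welfare when both data flows and access points (APs) are selfish. The network is any bipartite graph. Each player has a private concave payoff from its total load, a private capacity and private link costs, and types are independent across players. We propose a multi-leader multi-follower market in which leaders post offers, and followers arrive in random order and buy what they prefer, breaking ties by a fixed rule. One public coin decides which side leads. Another decides whether traffic is sold in divisible lots or in exclusive bundles. We prove that every Bayes--Nash equilibrium, and even every coarse correlated equilibrium, obtains at least $1/660$ of the expected optimal gains from trade. If the types of the APs are commonly known, the flows can always lead and the fraction is $1/64$. The bundles cannot be dropped: with lots alone, the efficiency can be arbitrarily close to zero on a single link, whichever side leads. For finite type sets and offers of finite precision, equilibria exist and both guarantees hold up to an error that vanishes as the precision grows.
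\end{abstract}

\section{Introduction}

\subsection{Background}
A cellular network can relieve congestion by handing traffic to WiFi access points (APs) owned by third parties. The owners must be paid, and neither side can be expected to reveal its values or costs. An offloading market should therefore work without a subsidy and without a broker who knows the participants. It should also realize a good part of the attainable welfare when everybody acts selfishly. Welfare here means utility minus cost, that is, the gains from trade.

\subsection{Motivation}
Wang, Lau, Chen and Schober~\cite{WLCS} proposed such a market in the form of a multi-leader multi-follower Stackelberg game. Each flow posts a payment, which the APs share in proportion to the traffic they carry. The equilibrium was close to the social optimum in their simulations. They left open the case of asymmetric APs with limited capacity, and the design of better reimbursement rules.

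No worst-case guarantee stands behind those simulations. Take one flow with utility $\omega\sum_i\log(1+r_i)$ and $R$ identical APs with unit cost $e$. A payment $C$ buys at most $C(R-1)/(R^2e)$ from each AP. If $e<\omega\le eR/(R-1)$, the flow pays nothing and no traffic is offloaded, although offloading is beneficial. The double auction of~\cite{IGHT} also breaks down completely once both sides are strategic~\cite{NS}.

We ask whether some distributed market is approximately efficient in \emph{all} of its equilibria, on every network, when utilities and costs are private. There are three obstacles. First, neither side is a safe choice of leader, already for a single item~\cite{DMSW}. Second, traffic is divisible, so a type includes an entire curve and a leader must screen its partners by quantity. Third, a leader who wins a customer frees capacity at a rival, and that capacity can then take away the leader's other customers.

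\subsection{Contributions}
We assume throughout that types are independent across players and that followers break ties by a fixed rule. The components of one player's type may be correlated arbitrarily.
\begin{itemize}
\item We design a posted-price market whose rules do not depend on the type distributions. All trades are bilateral and voluntary. On every bipartite network, with arbitrary private concave utilities and convex costs of total load, private capacities and private link costs, every equilibrium obtains $1/660$ of the optimal welfare (Theorem~\ref{th:main}).
\item If the APs' types are known, as in~\cite{WLCS}, the flows can remain the leaders and the guarantee is $1/64$ (Theorem~\ref{th:known}). The APs may be arbitrarily asymmetric. For finite type sets, equilibria exist when offers have finite precision, and both bounds survive up to a vanishing error (Proposition~\ref{pr:finite}).
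\item Posting ordinary supply or demand curves is not enough. On a single link, such offers can lose almost all welfare whichever side leads (Theorem~\ref{th:lots}). This is why our market also uses bundles.
\end{itemize}

\subsection{Related Work}
Three lines of work are relevant.

The first studies bandwidth markets with complete information. With a non-strategic supplier, proportional allocation obtains a fraction $4\sqrt2-5$ of the optimum~\cite{JMT}. With strategic suppliers, a constant is known when marginal costs are convex~\cite{KV}. Naveen and Sundaresan~\cite{NS} let the suppliers lead. Their bounds require linear utilities and depend on the cost function.

The second studies gains from trade under private information, where full efficiency is impossible~\cite{MS}. Deng, Mao, Sivan and Wang~\cite{DMSW} proved that for one item, one buyer and one seller, letting a random party propose the price gives a constant fraction. Our first coin is their idea, and Step~1 of Appendix~\ref{ap:link} adapts their quantile-doubling argument in the form given by Hartline and Wang~\cite{HW}. There are extensions to centralized mechanisms for matching markets~\cite{BRTW,BWZ} and to multidimensional bilateral trade~\cite{RTZ}. For one item, the best fraction that any individually rational, budget-balanced mechanism can guarantee is $1/2$~\cite{LQRW}. Bergemann et al.~\cite{BCWWX} attain $1/2$ for multidimensional additive types under downward-closed constraints. Their mechanism is centralized and tailored to the distributions, and the guarantee concerns its truthful equilibrium. We therefore do not claim that the existence of \emph{some} good mechanism is new. What is new, as far as we know, is a constant guarantee for all equilibria of competing price setters, on arbitrary networks and with private curves.

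The third line concerns one-sided markets. From it we borrow the method of bounding welfare by unilateral deviations~\cite{ST}, the argument that a resource is either sold or still available~\cite{FGL}, and monotonicity under deletion of players, as in online matching~\cite{KVV}.

\subsection{Organization of Paper}
Section~\ref{sec:model} defines the market. Section~\ref{sec:private} treats private information on both sides, and Section~\ref{sec:known} treats known APs. Section~\ref{sec:limits} addresses existence and the need for bundles. Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:model}

\subsection{System Model}
There are finite sets $\mathcal F$ of flows and $\mathcal R$ of APs, with $N$ players in all, and a set $\mathcal E\subseteq\mathcal F\times\mathcal R$ of links. Let $\mathcal E_a$ be the links of player $a$. Link $\ell=(f,i)$ carries a volume $r_\ell\ge0$. Its \emph{load} is $z^i_\ell=r_\ell$ for the AP and $z^f_\ell=\phi_\ell(r_\ell)$ for the flow. The function $\phi_\ell$ is public, continuous, concave and strictly increasing, with $\phi_\ell(0)=0$.

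The private \emph{type} $\theta_a$ of player $a$ consists of a capacity $B_a\in(0,\infty)$, link costs $e^a_\ell\ge0$, and a continuous concave function $G_a$ on $[0,B_a]$ with $G_a(0)=0$. We set $G_a=-\infty$ beyond $B_a$. For an AP, $G_a$ is nonincreasing, so $-G_a$ is a convex cost. The payoff of $a$ is its net receipt of money plus
\[
V_a(\mathbf r)=G_a\Big(\sum_{\ell\in\mathcal E_a}z^a_\ell\Big)-\sum_{\ell\in\mathcal E_a}e^a_\ell z^a_\ell .
\]
Types are independent across players, with arbitrary distributions. The benchmark is
\[
\OPT=\E\Big[\max_{\mathbf r\ge0}\sum_aV_a(\mathbf r)\Big].
\]
We assume that $\OPT$ is finite, that all functions of types are measurable, and that equilibrium payoffs are integrable. These assumptions are technical, and the reader may think of finite type sets.

The capacity-limited model of~\cite{WLCS} is the case $\phi_\ell(r)=\log(1+r)$, $G_f=u_f$, $e^f_\ell=0$ and $G_i=0$, with known types and large $B_f$.

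\subsection{Pricing Framework}
Two fair public coins select one of four \emph{modes}. The first decides whether the flows or the APs are the leaders. The second decides whether the format is lots or bundles. Prices are paid by the follower, so a flow that leads will use negative prices.

Each leader then posts an \emph{offer}, which consists of a finite list on each of its links and one \emph{cutoff}. The leader is \emph{open} while its total load is below the cutoff. The entries of the lists depend on the format.
\begin{itemize}
\item A \emph{lot} has a size and a unit price, both in terms of the follower's load. A follower may buy any fractions of any lots.
\item A \emph{bundle} has a volume and a total price. A follower may buy at most one bundle in the whole market.
\end{itemize}
An offer must be \emph{safe}: no sequence of purchases may take the leader beyond its capacity.

The followers arrive at independent uniform times in $[0,1]$. Each makes a payoff-maximizing purchase from the leaders that are open. Ties between entries are broken by the index of the leader and then by position in the list, and nothing is bought at zero marginal gain.

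For lots, this rule has an explicit form. Sort the available lots by net price $n_h$, which is the unit price plus the follower's link cost. Let $S_h$ be the total size of the lots before lot $h$, and let $Z(n)$ be the least maximizer of $G(z)-nz$. From lot $h$ the follower buys
\begin{equation}\label{eq:greedy}
\min\{\text{size of lot }h,\ (Z(n_h)-S_h)^+\}.
\end{equation}

\subsection{Stackelberg Game}
A follower's payoff depends only on its own purchase, so the rule above is a dominant strategy. The leaders move simultaneously and anticipate it. A leader's strategy maps its type to an offer.

\begin{definition}
An $\varepsilon$-equilibrium of a mode is a distribution over the leaders' strategy profiles, drawn independently of the types, such that no type of any leader gains more than $\varepsilon$ in expectation by switching to a fixed safe offer. An $\varepsilon$-equilibrium of the market consists of one for each mode.
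\end{definition}

This is a coarse correlated equilibrium. With $\varepsilon=0$ it includes every pure or mixed Bayes--Nash equilibrium. Given the mode, let $\pi_a(\theta_a)$ be the expected payoff of leader $a$ of type $\theta_a$, and $w_b(\theta_b)$ that of follower $b$ of type $\theta_b$. Since everybody can abstain, $\pi_a+\varepsilon\ge0$ and $w_b\ge0$. Payments cancel, so the welfare of the mode is $\sum_a\E\pi_a+\sum_b\E w_b$. The welfare $W$ of the market is the average over the modes.

\section{Equilibrium Analysis With Private Information on Both Sides}\label{sec:private}

We first show that a deviating leader cannot greatly improve the followers' alternatives. We then bound $\OPT$ by a sum of two-player problems, one for each link. Finally we show that a leader can collect its profits from all of these problems at once.

\subsection{Followers' Game}
Fix a mode and a leader $a$, and call the other leaders its \emph{rivals}.

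\begin{lemma}\label{le:mono}
Consider a light run and a heavy run of the market with the same rival offers, follower types and arrival times. Suppose that every follower who shops in the light run also shops in the heavy run, and sees no offer from $a$ there. Then, at any time, each rival that is open in the heavy run is open in the light run.
\end{lemma}
\begin{proof}
Removing some leaders from a follower's view never reduces its purchase from a remaining leader. For bundles, this holds because the follower takes the first available entry of a fixed ranking. For lots, it holds because $S_h$ in~\eqref{eq:greedy} can only decrease.

We show by induction on arrivals that a rival open in the heavy run has at least as much load there as in the light run. A follower who shops in both runs sees a subset of the offers in the heavy run. It therefore buys at least as much there from each rival that is open. A follower who shops only in the heavy run can only add load there.
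\end{proof}

In a \emph{trial}, leader $a$ fixes its lists and cutoff, selects each follower independently with probability $3/4$, and posts lists only to its selected neighbors. The rivals keep their equilibrium strategies. The \emph{outside option} $O_b$ of follower $b$ is the best payoff that $b$ can get on arrival from the open rivals alone.

\begin{lemma}\label{le:outside}
In every trial, $\E[O_b\mid\theta_b]\le4w_b(\theta_b)$.
\end{lemma}
\begin{proof}
Fix $\theta_b$. Let $h(t)\ge0$ be the expected payoff of $b$ when it arrives at time $t$ in the market without $a$. Apply Lemma~\ref{le:mono} with the equilibrium as the light run and the market without $a$ as the heavy run. This gives $w_b(\theta_b)\ge\int_0^1h(t)\,dt$.

Next let the trial be the heavy run. In the light run, $a$ is absent and only unselected followers shop. Each other follower shops before time $t$ in the light run with probability $t/4$, independently, and the order is uniformly random. The best payoff available to $b$ at time $t$ in that run therefore has mean $h(t/4)$. By Lemma~\ref{le:mono},
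\[
\E[O_b\mid\theta_b]\le\int_0^1h(t/4)\,dt\le4\int_0^1h(t)\,dt .\qedhere
\]
\end{proof}

\subsection{Decomposition Into Links}
Give each player an \emph{allowance} $\alpha_a(\theta_a)>0$, to be chosen later. The allowances appear only in the analysis. Omitting the index $a$, let
\[
p=\max_{0<z\le B}\frac{G(z)-\alpha}{z},
\]
and let $y\in(0,B]$ be a maximizer. The function $\Psi(z)=G(z)-pz$ is concave, vanishes at $0$, and attains its maximum $\alpha$ at $y$. Define the \emph{truncated payoff} $\tilde G(z)=G(z)-\Psi(\min\{z,y\})$. It is concave with slope $\min\{p,G'\}$, and
\begin{equation}\label{eq:trunc}
\alpha\min\{z/y,1\}\le G(z)-\tilde G(z)\le\alpha\qquad(0\le z\le B).
\end{equation}

Fix a link and one of its endpoints. For each \emph{level} $k\in\mathbb Z$, let $z_k$ be that player's load at volume $2^k$, and let $\delta_k=z_k-z_{k-1}$. Concavity of $\phi_\ell$ gives $z_k\le2z_{k-1}$. Put
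\[
\sigma_k=\frac{G(z_k)-G(z_{k-1})}{\delta_k},\qquad m_k=\min\{p,\sigma_k\}-e_\ell,\qquad \beta_k=\sum_{h\le k}(\sigma_h-p)^+\delta_h ,
\]
with $\sigma_k=-\infty$ if $z_k>B$. The sequence $m_k$ is nonincreasing, and telescoping gives
\[
A_k:=\sum_{h\le k}m_h\delta_h=G(z_k)-e_\ell z_k-\beta_k .
\]
We use four facts.
\begin{itemize}
\item[(F1)] The slopes of $\tilde G$ and $G$ are at least $\min\{p,\sigma_k\}$ below $\max\{y,z_{k-1}\}$. The slope of $\tilde G$ is at most $\min\{p,\sigma_k\}$ above $z_k$.
\item[(F2)] If $z_k\le y$, then $\sigma_h\ge p$ for all $h\le k$, so $A_k=(p-e_\ell)z_k$.
\item[(F3)] If $z_k>y/2$, then $\beta_k\ge\alpha/2$.
\item[(F4)] If $\sigma_{k+1}<p$, then $\beta_h=\beta_k\ge\alpha/2$ for all $h\ge k$.
\end{itemize}
Facts (F1) and (F2) follow from concavity. For (F3), some $h\le k$ has $y/2<z_h\le y$, and then $\beta_k\ge\Psi(z_h)\ge\alpha/2$. For (F4), note that $z_{k+1}>y$ by (F2), so (F3) applies.

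On link $\ell=(f,i)$, let $\Delta_k=2^{k-1}$, and let $s_k=\delta^f_k/\Delta_k$ be the slope of $\phi_\ell$ between volumes $2^{k-1}$ and $2^k$. Define
\[
v_k=s_k(m^f_k)^+,\qquad c_k=-m^i_k,\qquad T_\ell=\sum_k\Delta_k(v_k-c_k)^+ .
\]
The values $v_k\ge0$ are nonincreasing and depend only on $\theta_f$. The costs $c_k\ge0$ are nondecreasing, are eventually infinite, and depend only on $\theta_i$.

\begin{lemma}\label{le:split}
$\OPT\le\sum_a\E\alpha_a+2\sum_\ell\E T_\ell$.
\end{lemma}
\begin{proof}
Each $\tilde G_a$ is concave and vanishes at $0$, so it is subadditive. By~\eqref{eq:trunc}, every feasible $\mathbf r$ satisfies $\sum_aV_a(\mathbf r)\le\sum_a\alpha_a+\sum_\ell\Gamma_\ell(r_\ell)$, where
\[
\Gamma_\ell(r)=\tilde G_f(\phi_\ell(r))-e^f_\ell\phi_\ell(r)+\tilde G_i(r)-e^i_\ell r .
\]
On the interval $(2^k,2^{k+1})$, which has length $2\Delta_k$, we have $\phi_\ell'\le s_k$. Hence $\Gamma_\ell'\le v_k-c_k$ there, by (F1). Integration gives $\Gamma_\ell(r)\le2T_\ell$.
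\end{proof}

We now define what a leader $a$ of a given type could earn on link $\ell$ alone. Probabilities are over the type of the other endpoint $b$, and $K$ denotes a finite set of levels with $z^a_k\le B_a$.

\begin{definition}\label{df:plans}
\emph{(i)} A lot plan of an AP consists of prices $q_k\ge c_k$, $k\in K$, with $q_k/s_k$ nondecreasing. Its value is $\sum_{k\in K}\Delta_k(q_k-c_k)\Pr[v_k>q_k]$.

\emph{(ii)} A lot plan of a flow consists of nonincreasing prices $q_k\in[0,v_k]$ at levels $k\in K$ with $v_k>0$. Its value is $\sum_{k\in K}\Delta_k(v_k-q_k)\Pr[c_k<q_k]$.

\emph{(iii)} A bundle plan consists of margins $\mu_k>0$, $k\in K$. Bundle $k$ has volume $2^k$ and price $\mu_k-A^a_k$, so it gives the follower the payoff
\[
Y_k=\beta^b_k+A^f_k+A^i_k-\mu_k .
\]
Bundle $k$ wins if $Y_k>\alpha_b/2$ and $Y_k>Y_h$ for all other $h\in K$. The value of the plan is $\sum_{k\in K}\mu_k\Pr[k\text{ wins}]$.

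Let $L^a_\ell(\theta_a)$ and $M^a_\ell(\theta_a)$ be the suprema of the values of lot plans and of bundle plans, respectively.
\end{definition}

\begin{lemma}\label{le:link}
On every link $\ell=(f,i)$, we have $\E T_\ell\le\E\big[11L^i_\ell+7L^f_\ell+4M^i_\ell+4M^f_\ell\big]$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:link}.
\end{proof}

\subsection{Leaders' Game}
The next lemma turns plans on separate links into one safe offer. It rests on a dichotomy. A leader who reaches the cutoff $y_a/2$ earns at least half of its allowance. If the allowance is large compared with the leader's equilibrium payoff, this must be rare, so most followers find the leader open.

\begin{lemma}\label{le:market}
Fix an $\varepsilon$-equilibrium of a mode, a leader $a$ and its type. Let $\lambda>2$ and $\rho=\frac34(1-2/\lambda)$. Suppose that $\alpha_a\ge2\lambda(\pi_a+\varepsilon)$, and that $\alpha_b\ge8\lambda w_b$ for every follower and every follower type. Then
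\[
\sum_{\ell\in\mathcal E_a}L^a_\ell\le\frac4\rho(\pi_a+\varepsilon)\ \text{ in a lot mode},\qquad
\sum_{\ell\in\mathcal E_a}M^a_\ell\le\frac2\rho(\pi_a+\varepsilon)\ \text{ in a bundle mode}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:market}.
\end{proof}

\begin{theorem}\label{th:main}
For every network and all independent type distributions in the model of Section~\ref{sec:model}, every $\varepsilon$-equilibrium of the market satisfies
\[
W\ge\frac{\OPT}{660}-\frac{N\varepsilon}{2}.
\]
\end{theorem}
\begin{proof}
Each player leads in two modes and follows in two. For its given type, let $P^\lot_a$ and $P^\bun_a$ be the values of $\pi_a+\varepsilon$ in the modes where it leads. Let $w^\lot_a$ and $w^\bun_a$ be its payoffs in the other two. For $\eta>0$, choose
\[
\alpha_a=24(P^\lot_a+P^\bun_a)+96(w^\lot_a+w^\bun_a)+\eta .
\]
Lemma~\ref{le:market} applies in all four modes with $\lambda=12$ and $\rho=5/8$. Together with Lemmas~\ref{le:split} and~\ref{le:link}, it gives
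\begin{align*}
\OPT&\le\sum_a\E\Big[\alpha_a+2\cdot11\cdot\tfrac{32}{5}P^\lot_a+2\cdot4\cdot\tfrac{16}{5}P^\bun_a\Big]\\
&\le165\sum_a\E\big[P^\lot_a+P^\bun_a+w^\lot_a+w^\bun_a\big]+N\eta\\
&=165(4W+2N\varepsilon)+N\eta .
\end{align*}
Let $\eta\to0$.
\end{proof}

\section{Equilibrium Analysis With Known Access Points}\label{sec:known}

When the APs' types are commonly known, the first coin is unnecessary.

\begin{theorem}\label{th:known}
Suppose that each AP has a single type, while the flows have arbitrary independent types. Let the flows always lead, and let a fair coin choose the format. Then every $\varepsilon$-equilibrium satisfies $W\ge\OPT/64-|\mathcal F|\varepsilon$.
\end{theorem}
\begin{proof}
We first show that $T_\ell\le L^f_\ell+M^f_\ell$ for every type of the flow. Assume $T_\ell>0$, and let $k$ be the last level with $v_k>c_k$. Then $T_\ell=A^f_k+A^i_k$.

If $2^k\le y_i$, then $c_h=c_k$ for all $h\le k$, by (F2). Lot plans with one price slightly above $c_k$, on more and more levels $h\le k$, have values approaching $T_\ell$. If $2^k>y_i$, then $\beta^i_k\ge\alpha_i/2$ by (F3). The single bundle $k$ then wins with any positive margin below $T_\ell$. This proves the inequality.

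Now choose $\alpha_f=8(P^\lot_f+P^\bun_f)+\eta$ and $\alpha_i=32(w^\lot_i+w^\bun_i)+\eta$. Lemma~\ref{le:market} applies with $\lambda=4$ and $\rho=3/8$. By Lemma~\ref{le:split},
\[
\OPT\le\sum_a\E\alpha_a+\sum_f\E\Big[\tfrac{64}{3}P^\lot_f+\tfrac{32}{3}P^\bun_f\Big]\le32(2W+2|\mathcal F|\varepsilon)+N\eta .
\]
Let $\eta\to0$.
\end{proof}

\section{Existence of Equilibria and Necessity of Bundles}\label{sec:limits}

\subsection{Offers of Finite Precision}
Payoffs are discontinuous in the prices, and we do not prove that the game with real-valued offers has an equilibrium. A protocol, however, transmits finitely many bits. Say that an offer has \emph{precision $m$} if each list has at most $m$ entries, and all numbers in the offer are multiples of $2^{-m}$ of absolute value at most $2^m$.

\begin{proposition}\label{pr:finite}
Let the type sets be finite, and allow only offers of precision $m$. Then every mode has a mixed Bayes--Nash equilibrium. For each instance and each $\gamma>0$, and for all sufficiently large $m$, the bounds of Theorems~\ref{th:main} and~\ref{th:known} hold with an additional loss of at most $\gamma$, for all $\varepsilon\in[0,1]$.
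\end{proposition}
\begin{proof}
See Appendix~\ref{ap:finite}.
\end{proof}

The guarantee thus extends to distributed learning. Suppose that this finite game is repeated with freshly drawn types, and that each leader runs a no-regret algorithm for each mode and type. The empirical distribution of strategy profiles is then an $\varepsilon$-equilibrium with $\varepsilon\to0$~\cite{HST}. The prices themselves need not converge.

\subsection{Lots Alone Are Not Enough}
A list of lots is a stepwise supply or demand curve on which the follower chooses a point. One might hope that a coin flip between the two lot modes is enough. It is not.

\begin{theorem}\label{th:lots}
For every $\gamma>0$ there is an instance with one flow, one AP, $\phi(r)=r$, finite type sets and $\OPT>0$ that has the following property. For all sufficiently small $\varepsilon>0$, every $\varepsilon$-equilibrium of either lot mode has welfare at most $\gamma\,\OPT$.
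\end{theorem}
\begin{proof}
See Appendix~\ref{ap:lots}.
\end{proof}

With a single leader, $\varepsilon$-equilibria exist for every $\varepsilon>0$. In the construction, the flow would like to pay a higher unit price for a large volume than for a small one, which lots cannot express.

\section{Conclusions}\label{sec:concl}
We have shown that a multi-leader multi-follower offloading market can guarantee a constant fraction of the optimal welfare in every equilibrium, for independent private types and with no broker. The guarantee uses a random leading side, a random arrival order, and both lots and bundles.

Several questions remain. Our constants are not optimized, and the best one for private types lies between $1/660$ and the bound $1/2$ of~\cite{LQRW}. We have not settled existence for real-valued offers. It is also open whether the result extends to payoffs with several overlapping capacity constraints, such as those of APs with several radios.

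\appendices

\section{Proof of Lemma~\ref{le:link}}\label{ap:link}

\emph{Step 1: one level.} Let $v\in[-\infty,\infty)$ be independent of a pair $c\le c'$ in $(-\infty,\infty]$. Write $|\cdot|$ for length. We claim that
\begin{equation}\label{eq:one}
\E\big|(c,c')\cap(-\infty,v)\big|\le\frac72\,\E\sup_{q\in[c,c']}(q-c)\Pr_v[v\ge q]
+2\,\E\sup_{\mu>0}\mu\Pr_{c,c'}\Big[v-c\ge\mu,\ c'-v\ge\frac\mu2\Big].
\end{equation}
Here $q$ is finite, and the first supremum is $0$ if $c=\infty$.

Write $v=Q(U)$, where $U$ is uniform on $(0,1)$ and $Q$ is nonincreasing. Put $\underline v=Q(2U)$ if $U<1/2$, and $\underline v=-\infty$ otherwise. Fix $c<c'$, and let $D$ be the first supremum in~\eqref{eq:one}. Let $\bar q=c+\frac23(c'-c)$, $J(t)=\Pr[v>t]$ and $j=\Pr[v\ge\bar q]$.

The event $v\ge\bar q$ contributes at most $(c'-c)j\le\frac32D$ to the expected length, and it is empty if $c'=\infty$. The complementary event contributes $\int_c^{\bar q}(J(t)-j)\,dt$. For $c<t<\bar q$, the condition $\max\{j,J(t)/2\}<U<J(t)$ implies $\underline v\le t<v<\bar q$, and it has probability at least $(J(t)-j)/2$. The integral is therefore at most
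\[
2\,\E\big[(v-\max\{\underline v,c\})^+\,\one[v<\bar q]\big].
\]
We split this expectation into two cases.

If $\underline v<c<v<\bar q$, then $J(c)/2\le U\le J(c)$. Hence $v\le q:=\min\{Q(J(c)/2),\bar q\}$, and the event has probability at most $J(c)/2\le\Pr[v\ge q]$. This case contributes at most $D$ to the expectation.

If $c\le\underline v<v<\bar q$, put $\mu=v-\underline v$. Then $\mu\le v-c\le2(c'-v)$. Since $\mu$ depends only on $U$, averaging over $(c,c')$ bounds this case by the expectation of the second supremum. This proves~\eqref{eq:one}.

\emph{Step 2: plans that use all levels.} We have
\begin{align}
L^i_\ell&\ge\sum_k\Delta_k\sup_{c_k\le q\le c_{k+1}s_k/s_{k+1}}(q-c_k)\Pr[v_k\ge q],\label{eq:Li}\\
L^f_\ell&\ge\sum_k\Delta_k\sup_{v_{k+1}\le q\le v_k}(v_k-q)\Pr[c_k\le q].\label{eq:Lf}
\end{align}
Indeed, any choice of prices from these intervals on finitely many levels is monotone as Definition~\ref{df:plans} requires. For the AP, this uses that $c_k/s_k$ is nondecreasing. Shrinking each margin by a factor close to $1$ makes the acceptance inequalities strict.

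For either leader $a$, with follower $b$, we also have
\begin{equation}\label{eq:M}
M^a_\ell\ge\sum_k\Delta_k\sup_{\mu>0}\mu\Pr\Big[v_k-c_k\ge\mu,\ c_{k+1}-v_{k+1}\ge\frac\mu2,\ \sigma^b_{k+1}<p_b\Big].
\end{equation}
To see this, take any bundle plan in which level $k$ has margin $\mu_k=\Delta_k\mu$, and assume the event in~\eqref{eq:M}. Let $g_h=m^f_h\delta^f_h+m^i_h\Delta_h$. Then $g_h\le\Delta_h(v_h-c_h)$, with equality when $v_h>c_h$. So $g_h>0$ for $h\le k$ and $g_h<0$ for $h>k$. Moreover, $g_k\ge\mu_k$ and $g_{k+1}\le-\mu_k$. By (F4), $\beta^b_k\ge\alpha_b/2$ and $\beta^b_k\ge\beta^b_h$ for all $h$. Since $Y_h=\beta^b_h+\sum_{h'\le h}g_{h'}-\mu_h$, we obtain $Y_k>\alpha_b/2$, and $Y_k-Y_h\ge\mu_h>0$ for $h\ne k$. Thus bundle $k$ wins, whatever the other margins are. This proves~\eqref{eq:M}.

\emph{Step 3: summation.} We have $T_\ell=\int\sum_k\Delta_k\one[c_k<t<v_k]\,dt$. For a given $t$, suppose that $k$ is the last level with $c_k<t<v_k$. The integrand then equals $2\Delta_k$, and either $t\le c_{k+1}$ or $t\ge v_{k+1}$. Hence
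\[
T_\ell\le\sum_k2\Delta_k\big|(c_k,c_{k+1})\cap(-\infty,v_k)\big|+\sum_k2\Delta_k\big|(v_{k+1},v_k)\cap(c_k,\infty)\big| .
\]

For the first sum, apply~\eqref{eq:one} to $(v,c,c')=(v_k,c_k,c_{k+1})$. Since $s_k\ge s_{k+1}$, the first terms add up to at most $7\E L^i_\ell$, by~\eqref{eq:Li}. The event in the second term implies $c_{k+1}-v_{k+1}\ge\mu/2$. It also implies $c_{k+1}>c_k$, which forces $\sigma^i_{k+1}<p_i$. By~\eqref{eq:M}, the second terms add up to at most $4\E M^f_\ell$.

For the second sum, apply~\eqref{eq:one} to $(v,c,c')=(-c_k,-v_k,-v_{k+1})$. The first terms add up to at most $7\E L^f_\ell$, by~\eqref{eq:Lf}. The event in the second term is
\[
v_k-c_k\ge\mu,\qquad c_k-v_{k+1}\ge\mu/2 .
\]
The part of it where $\sigma^f_{k+1}<p_f$ contributes at most $4\E M^i_\ell$ in total, by~\eqref{eq:M}. On the remaining part $m^f_k=m^f_{k+1}$, and so
\[
c_k+\mu\le v_k=v_{k+1}s_k/s_{k+1}\le c_{k+1}s_k/s_{k+1}.
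\]
If this part is nonempty, the price $q=c_k+\mu$ is therefore admissible in~\eqref{eq:Li}, and $v_k\ge q$ on it. It contributes at most $4\E L^i_\ell$ in total. Adding the five bounds proves the lemma.

\section{Proof of Lemma~\ref{le:market}}\label{ap:market}

Fix a plan on each link of $a$. We construct trials with cutoff $y_a/2$. In each of them the offers will be safe, every sale will be credited with a nonnegative \emph{gain}, and
\begin{equation}\label{eq:pay}
\text{payoff of }a\ \ge\ \text{total gain}+\frac{\alpha_a}2\,\one[a\text{ closes}].
\end{equation}

We first draw the consequences of~\eqref{eq:pay}. A trial is a mixture of fixed offers, so its expected payoff is at most $\pi_a+\varepsilon$. This bounds the expected total gain. It also shows that $a$ closes with probability at most $2(\pi_a+\varepsilon)/\alpha_a\le1/\lambda$.

Call a neighbor $b$ \emph{good} if it is selected, finds $a$ open, and has $O_b\le\alpha_b/2$. Whether $a$ is open when $b$ arrives is independent of $\theta_b$. By Lemma~\ref{le:outside} and Markov's inequality, $\Pr[O_b>\alpha_b/2\mid\theta_b]\le1/\lambda$. The selection of $b$ is independent of its type and of the state at its arrival. Therefore
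\begin{equation}\label{eq:good}
\Pr[b\text{ is good}\mid\theta_b]\ge\tfrac34(1-2/\lambda)=\rho .
\end{equation}

\emph{Lots.} On link $\ell$, lay out consecutive volume intervals $I_k$, $k\in K$, starting at $0$ and in increasing order of $k$. Choose them so that $\phi_\ell$ increases by $\delta^f_k/4$ across $I_k$. Interval $I_k$ is lot $k$. Its unit price is $q_k/s_k$ if $a$ is an AP, and $-q_k$ if $a$ is a flow. These prices are nondecreasing, so the lots of the link are bought in order.

At the end of $I_k$ the flow's load is at most $z^f_k/4$. By concavity, the volume there is at most $2^k/4$. Thus, for either endpoint,
\begin{equation}\label{eq:room}
\text{the load at the end of lot }k\text{ is at most }z_k/4\le z_{k-1}/2 .
\end{equation}
Before any sale, the leader's load $Z$ is below $y_a/2$. Since $y_a\le B_a$ and $z^a_k\le B_a$, the offer is safe.

Define the gain of a sale that adds load $z$ as the payment received plus $\tilde G_a(Z+z)-\tilde G_a(Z)-e^a_\ell z$. The payoff of $a$ equals the total gain plus the value of $G_a-\tilde G_a$ at its final load. So~\eqref{eq:pay} follows from~\eqref{eq:trunc}.

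By~\eqref{eq:room}, the leader's total load stays at most $\max\{y_a,z^a_{k-1}\}$ while lot $k$ is being sold. By (F1), each unit of its load from that lot adds at least $m^a_k$ to the gain, before payments. Also $\phi_\ell'\ge s_k$ on $I_k$, so a portion of the lot with flow load $x$ has volume at most $x/s_k$. Since $c_k$ and $q_k$ are nonnegative, the gain on this portion is at least $(q_k-c_k)x/s_k$ if $a$ is an AP, and at least $(v_k-q_k)x/s_k$ if $a$ is a flow. Hence gains are nonnegative. The whole lot has $x=s_k\Delta_k/4$, so it yields at least $\Delta_k(q_k-c_k)/4$ or $\Delta_k(v_k-q_k)/4$, respectively.

Now let $b$ be good, and suppose that the acceptance event of Definition~\ref{df:plans} holds at level $k$. This event says that the net price $n$ of lot $k$ satisfies $n<\min\{p_b,\sigma^b_k\}$. The rivals' lots of net price at most $n$ have total size below $y_b/2$. Otherwise, buying $y_b/2$ of them would give
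\[
O_b\ge G_b(y_b/2)-ny_b/2>\Psi_b(y_b/2)\ge\alpha_b/2 .
\]
By~\eqref{eq:room}, lot $k$ therefore ends at a total load of at most $\max\{y_b,z^b_{k-1}\}$ in the follower's sorted order. By (F1), the slope of $G_b$ exceeds $n$ up to that point, so $b$ buys the whole lot.

The acceptance event depends only on $\theta_b$. By~\eqref{eq:good}, the expected total gain is at least $\rho/4$ times the sum of the values of the plans. Taking suprema proves the first inequality.

\emph{Bundles.} Call bundle $k$ small if $z^a_k\le y_a/2$, and large otherwise. We use one trial with only the small bundles and another with only the large ones. The gain of a sale is its margin $\mu_k$.

In the first trial, the final load $Z$ is below $y_a$, so the offer is safe. By (F2), the payoff is the total gain plus $\Psi_a(Z)$. Since $\Psi_a(Z)\ge\alpha_aZ/y_a$, inequality~\eqref{eq:pay} holds. In the second trial, the first sale closes the leader, so the offer is safe. A sale of bundle $k$ gives the payoff $\mu_k+\beta^a_k$, and~\eqref{eq:pay} holds by (F3).

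If bundle $k$ wins in the full plan and $b$ is good, then $b$ buys it in the trial that contains it. Indeed, it is strictly better than the other bundles of the link and than the outside option. By~\eqref{eq:good}, the expected gains of the two trials add up to at least $\rho$ times the sum of the values of the plans. Each expected gain is at most $\pi_a+\varepsilon$, which proves the second inequality.

\section{Proof of Proposition~\ref{pr:finite}}\label{ap:finite}

Each mode is a finite game, so existence follows from Nash's theorem.

For the bounds, fix $\eta>0$, and round the allowances used in the two theorems up to multiples of $\eta$. Every type's payoff is at least $-1$, and the welfare of a mode is at most $\OPT$. As the type sets are finite, the allowances are bounded by a constant that depends only on the instance and $\eta$. Hence only finitely many allowance profiles can occur, over all $m$ and all $\varepsilon$-equilibria with $\varepsilon\le1$.

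For each such profile, each type and each link, fix plans whose values are within $\eta$ of the suprema. Appendix~\ref{ap:market} then uses finitely many offers. Round their lot sizes and cutoffs down, and their prices up, to multiples of $2^{-m}$. For large $m$ these offers have precision $m$, and the volumes $2^k$ need no rounding.

The rounded offers are safe, and they preserve the order of the lots and~\eqref{eq:room}. The finitely many strict acceptance inequalities persist for large $m$. The lower bounds on the gains are nonnegative and converge to the original ones. The coefficient $\alpha_a/2$ in~\eqref{eq:pay} is replaced by one that converges to it. Since $\alpha_a\ge2\lambda(\pi_a+\varepsilon)+\eta$, the closing probability is still at most $1/\lambda$ for large $m$.

Lemma~\ref{le:market} therefore holds up to an additive error $O(|\mathcal E|\eta)$, and the other lemmas are unaffected. The total additional loss is $O((N+|\mathcal E|)\eta)$, which is below $\gamma$ for small $\eta$.

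\section{Proof of Theorem~\ref{th:lots}}\label{ap:lots}

The notation of this appendix is independent of that of Section~\ref{sec:private}. Fix $n\ge2$. Let $g_1=2$ and $g_h=1/h$ for $2\le h\le n$. Put $H=\sum_hg_h$ and $\tau=1/H$, and let $0<\delta<1/n^2$. The \emph{score} of an offer is the leader's expected payoff plus $\tau$ times the follower's. We construct an instance in which the best score barely exceeds the best profit of the leader. A nearly optimal offer then leaves little to the follower.

\emph{Step 1: tables.} A \emph{table} has finitely many rows $k$. Each row has a weight $\omega_k>0$, a cost $c_k\in[0,1]$ and a value $v_k\in[0,1]$. The values form a random nonincreasing sequence with finite support, which is the type of the flow. The score of a flow with nonincreasing prices $q_k$, and the score of the AP with arbitrary prices $q_k$, are respectively
\[
\sum_k\omega_k\one[q_k>c_k]\big(v_k-q_k+\tau(q_k-c_k)\big),\qquad
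\E\sum_k\omega_k\one[v_k>q_k]\big(q_k-c_k+\tau(v_k-q_k)\big).
\]
The \emph{profit} is the score without the $\tau$ terms. In both scores, an accepted row contributes at most $\omega_k(v_k-c_k)$.

Table $0$ has no rows. In table $d$, the type consists of a uniform label in $\{1,\dots,n\}$ and an independent type for table $d-1$. The rows come in phases $j=1,\dots,n$. In phase $j$, put $b=2(n-j)$, and let the \emph{rank} $h\in\{1,\dots,n\}$ of the flow be its label plus $j$, modulo $n$. The phase consists of the following rows, in order.
\begin{itemize}
\item A head row with weight $1/H$, cost $b$ and value $b+g_h$.
\item For each $h'=1,\dots,n$, a copy of table $d-1$. Its weights are multiplied by $(1-\tau)g_{h'}/(\delta H)$, and its costs are mapped by $x\mapsto b+g_{h'}-\delta+\delta x$. If $h'=h$, the values are mapped in the same way. They equal $b+g_h$ if $h'<h$, and $b$ if $h'>h$.
\end{itemize}
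Finally, divide all costs and values by $2n$ and multiply all weights by $2n$, which changes no attainable score or profit. The values are nonincreasing. In every copy with $h'\ne h$, they are below the costs.

Let $\Gamma_d=H(1-(1-\tau)^d)$, so that $\Gamma_d=1+(1-\tau)\Gamma_{d-1}$. We prove three claims by induction, working in the scale before the final division.

(a) \emph{Every type has $\sum_k\omega_k(v_k-c_k)^+=\Gamma_d$.} A phase of rank $h$ contributes $(g_h/H)(1+(1-\tau)\Gamma_{d-1})$, and each rank occurs once.

(b) \emph{Every type of the flow has score at most $1+dn\delta$, and for $d\ge1$ it can obtain a profit arbitrarily close to $1$.} Consider a phase of rank $h$ with head price $b+q$. If $q\le g_h-\delta$, monotonicity of the prices makes all rows of copy $h$ rejected. The phase then scores at most $g_h/H$. Otherwise the head row scores at most $(\tau g_h+\delta)/H$, and copy $h$ scores at most $(1-\tau)(g_h/H)(1+(d-1)n\delta)$. Summing over the phases gives the bound. A price slightly above $b$ throughout each phase gives a profit close to $\sum_hg_h/H=1$.

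(c) \emph{The suprema of the AP's score and profit both equal $2\tau\Gamma_d\le2$.} In a head row, the supremum of the score is approached by a price just below some $b+g_h$. For $h=1$, score and profit both approach $2/(nH)$. For $h\ge2$, the score is at most $(1+\tau H)/(nH)=2/(nH)$. The head rows thus contribute $2\tau$ to both suprema. In copy $h'$, only flows of rank $h'$ contribute positively, and they have probability $1/n$. By induction, the copies contribute $(1-\tau)\,2\tau\Gamma_{d-1}$ to both.

Take $d=\lceil H\rceil$, so that $\Gamma_d\ge(1-1/e)H$. Choose $\delta$ with $dn\delta\le\tau/2$.

\emph{Step 2: the instance.} Let $\Lambda$ be large, $x_0=0$, and $x_k=\Lambda^k$ for each row $k$. The flow has marginal value $v_k$ on $(x_{k-1},x_k]$, and its capacity is the last $x_k$. With probability $\kappa\omega_k/x_k$, the AP has capacity $x_k$ and constant marginal cost $c_k$. Here $\kappa$ is the normalizing constant. All link costs are zero. We measure expected payoffs in units of $\kappa$. By (a), for large $\Lambda$,
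\[
\OPT\ge(1-1/\Lambda)\Gamma_d\ge H/2 .
\]

A list of lots defines a marginal price $q(x)$ for the $x$th unit of volume. This price is nonincreasing when the flow leads and nondecreasing when the AP leads. The follower trades exactly those units within its capacity on which it strictly gains.

For AP type $k$, write $x=tx_k$ with $t\in(0,1]$. The score of an offer becomes an integral over $t$. For $t>1/\Lambda$, the integrand is the table score of the prices $q(tx_k)$, which are nonincreasing in $k$ when the flow leads. The range $t\le1/\Lambda$ contributes at most $\sum_k\omega_k/\Lambda$. Conversely, table prices can be posted as lots. The flow posts one lot for each interval $(x_{k-1},x_k]$, and AP type $k$ posts one lot of size $x_k$. These offers earn the table profit up to an error that vanishes as $\Lambda\to\infty$.

By (b) and (c), in either mode the best score is at most $2+o(1)$, and it exceeds the best profit by at most $\tau/2+o(1)$. Fix a large $\Lambda$ and then a small $\varepsilon$. In every $\varepsilon$-equilibrium, the score exceeds the leader's payoff by at most $\tau$. So the follower's expected payoff is at most $1$, and the leader's is at most $3$. The welfare is at most $4\le(8/H)\,\OPT$. Since $H\to\infty$ as $n\to\infty$, the theorem follows.

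\end{document}
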